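\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cl}[theo]{Claim}
\newtheorem{defi}[theo]{Definition}
\newtheorem{obs}[theo]{Observation}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\IP}{\textsc{IP}}

\begin{document}
\title{Every Nontrivial Monotone Graph Property Needs\\ Nearly Linearly Many Induced Degree Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{inner product} (\IP) oracle of Bishnu, Ghosh, Mishra and Paraashar multiplies one row or column of a hidden matrix by a chosen vector. On an adjacency matrix and with $0/1$ vectors, it is the \textsc{induced degree} oracle. Those authors classified seven exact matrix problems one at a time, and each had complexity $\widetilde\Theta(n)$. We prove lower bounds that hold for whole classes of properties of $n$-vertex graphs, against adaptive randomized algorithms with two-sided error.
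(i) Every nontrivial monotone graph property needs $\Omega(n)$ yes/no questions about neighborhoods of single vertices, whatever the questions are. Hence it needs $\Omega(n/\log n)$ \textsc{induced degree} queries. The first bound is optimal, and the second is optimal up to the logarithm. This is the analogue, for these oracles, of the randomized Aanderaa--Karp--Rosenberg conjecture.
(ii) With unrestricted real vectors, where one \IP{} query reveals a whole neighborhood, every nontrivial monotone graph property needs $\Omega(n^{0.753})$ queries. For both (i) and (ii), the best known bound for adjacency queries implies only $\Omega(\sqrt n)$.
(iii) Every nontrivial graph property, monotone or not, needs $\Omega(n^{1/3}/\log n)$ \textsc{induced degree} queries, and one non-monotone property needs only $O(\sqrt n\log n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G$ be a hidden graph on $n$ vertices. Suppose that we may pick a vertex $v$ and a set $S$, and learn how many neighbors $v$ has in $S$. This is the \textsc{induced degree} query of Bishnu, Ghosh, Mishra and Paraashar~\cite{BGMP}, a special case of their \textsc{inner product} (\IP) query. Their aim was to determine how strong these oracles are. They obtained sublinear algorithms for estimation and sampling. In contrast, each of the seven exact matrix problems they examined needs $\Omega(n)$ queries, enough to visit a constant fraction of the rows.

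We ask whether this reflects a general law. Can some monotone graph property be decided exactly with far fewer than $n$ \textsc{induced degree} queries? We show that no nontrivial one can.

\medskip\noindent{\bf Notations.}
Graphs are simple and undirected, on the vertex set $V=[n]$, and $N(v)$ is the neighborhood of $v$. A vertex is \emph{universal} if it is adjacent to all others. A \emph{graph property} is a $\{0,1\}$-valued function $f$ of the graph that is invariant under relabeling the vertices. It is \emph{nontrivial} if it is not constant, and \emph{monotone} if adding edges never decreases it. Decreasing properties are covered by negation. We write $G\oplus e$ for $G$ with the pair $e$ flipped, and call $e$ \emph{sensitive at $G$} if $f(G\oplus e)\ne f(G)$.

Algorithms are adaptive and randomized, and have unlimited computation. They err with probability at most $1/3$ on every input, and their cost is the worst-case number of queries. Asymptotic statements are for large $n$, and their constants do not depend on the property.

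\subsection{Definition and motivation of the oracles}

An \IP{} query to a matrix $A$ names a row or a column and a non-negative vector, and returns their inner product. We compare it with two oracles for graphs.
\begin{itemize}
\item A \textsc{vertex} query names a vertex $v$ and an arbitrary function $\phi:2^V\to\{0,1\}$, and returns $\phi(N(v))$.
\item A \textsc{neighborhood} query names a vertex $v$ and returns $N(v)$.
\end{itemize}
An \textsc{induced degree} query can be simulated by $\lceil\log_2n\rceil$ \textsc{vertex} queries. Likewise, $O(\log n)$ of them simulate an \IP{} query to the adjacency matrix with polynomially bounded integer weights. With unrestricted weights, \IP{} and \textsc{neighborhood} queries are equivalent, since the vector $(1,2,4,\dots)$ reveals a whole row. Thus the \IP{} oracle has two regimes, and we treat both.

\textsc{Vertex} queries also describe a communication model. There is one player per vertex, who knows the incident edges. The players write bits on a shared blackboard, whose contents, together with public coins, determine the next speaker. The number of queries is the total number of bits written. Every edge is known to two players, so it is not evident that many players must speak. Indeed, for some properties very few do (Proposition~\ref{prop:easy}).

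\subsection{The problem, results and paper organization}

For each oracle we ask for the smallest query complexity of a nontrivial graph property. Table~\ref{tab:main} gives our answers.

\begin{table}[h]
\centering\small
\begin{tabular}{||l|c|c|c|c||}
\hline
&\multicolumn{2}{c|}{\bf Nontrivial monotone}&\multicolumn{2}{c||}{\bf All nontrivial}\\
{\bf Oracle}&every property&some property&every property&some property\\
\hline\hline
\textsc{vertex}&$\Omega(n)$&$n$&$\Omega(n^{1/3})$&$O(\sqrt n\log n)$\\ \hline
\textsc{induced degree}&$\Omega(n/\log n)$&$n$&$\Omega(n^{1/3}/\log n)$&$O(\sqrt n\log n)$\\ \hline
\IP, real vectors&$\Omega(n^{0.753})$&$n$&$1$&$O(\log n)$\\ \hline
\end{tabular}
\caption{The lower bounds are Theorems~\ref{th:main}, \ref{th:rows} and~\ref{th:all}. The upper bound $n$ holds for the property of having an edge. The last column is Proposition~\ref{prop:easy} and Remark~\ref{rem:scorpion}.}
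\label{tab:main}
\end{table}

\noindent{\bf Graph problems.}
Section~\ref{sec:main} proves the main result through a structure theorem that does not mention algorithms. Every nontrivial monotone property either has $\Omega(n)$ disjoint sensitive pairs at some graph, or contains a set disjointness instance of size $\Omega(n)$. Section~\ref{sec:rows} treats unrestricted \IP{} queries by finding an AND--OR tree inside the property. Section~\ref{sec:all} drops monotonicity. There we show that two independent runs of a correct algorithm must often query a common vertex, and that short runs cannot do so.

\smallskip\noindent{\bf Matrix problems.}
Section~\ref{sec:conc} transfers the bounds for monotone properties to matrices with bounded non-negative integer entries, the setting of~\cite{BGMP}.

\section{Vertex oracles vis-a-vis adjacency queries}\label{sec:related}

Bounds for all monotone properties have a long history in the model where a query tests one pair for adjacency. Rivest and Vuillemin~\cite{RV} proved that deterministic algorithms need $\Omega(n^2)$ such queries. The randomized Aanderaa--Karp--Rosenberg conjecture asserts the same for randomized algorithms. Work of Yao~\cite{Yao}, King~\cite{King} and Hajnal~\cite{Hajnal} raised the exponent to $4/3$; see also~\cite{OSSS}. The best bound we know of is the recent $\Omega(n^{3/2})$ of Sun~\cite{Sun}.

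A neighborhood can be read with $n-1$ adjacency queries. So~\cite{RV} gives a deterministic $\Omega(n)$ bound for all our oracles, and~\cite{Sun} gives a randomized $\Omega(\sqrt n)$ bound. The conjecture would give a randomized $\Omega(n)$ bound, and Theorem~\ref{th:main} proves this consequence unconditionally for \textsc{vertex} queries. For non-monotone properties the simulation gives nothing, because the scorpion property can be decided with $O(n)$ adjacency queries~\cite{BEL}.

Oracles that address one vertex at a time include the group query~\cite{BKKR} and the demand query~\cite{Nisan}. The lower bounds we know for these oracles, for \IP~\cite{BGMP} and for the stronger vector-matrix-vector queries~\cite{RWZ} concern individual problems. For vector-matrix-vector queries no general bound is possible, since one query returns the number of edges.

We borrow several ideas. Minimal graphs and restrictions to bipartite properties are standard tools~\cite{Yao,King,Hajnal}. Query lower bounds through disjointness appear in~\cite{ER,BGMP}. The hierarchical graphs of Section~\ref{sec:rows} are related to the doubling construction of~\cite{RV}. The hard inputs and the cost recurrence for AND--OR trees are those of Saks and Wigderson~\cite{SW}, studied for bounded error by Santha~\cite{Santha}. Lemma~\ref{lem:hide} is a version of the hide-and-seek bounds of~\cite{Shamir,BGMNW}. To our knowledge, the exchange argument of Section~\ref{sec:main}, the reduction to AND--OR trees in Section~\ref{sec:rows} and the two-run argument of Section~\ref{sec:all} are new.

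\section{Monotone properties and bounded answers}\label{sec:main}

\begin{theo}[Main theorem]\label{th:main}
Deciding any nontrivial monotone graph property requires $\Omega(n)$ \textsc{vertex} queries. Consequently it requires $\Omega(n/\log n)$ \textsc{induced degree} queries. The latter bound also holds for \IP{} queries with integer weights bounded by a fixed polynomial in $n$.
\end{theo}

\begin{defi}
A property $f$ \emph{embeds disjointness of size $k$} if there are a bit $b$ and graphs $G_{x,y}$, for $x,y\in\{0,1\}^k$, such that
\begin{itemize}
\item[(i)] $f(G_{x,y})=b$ if $\langle x,y\rangle=0$, and $f(G_{x,y})=1-b$ if $\langle x,y\rangle=1$;
\item[(ii)] for each vertex, its neighborhood in $G_{x,y}$ is a function of $x$ alone, of $y$ alone, or of one pair $(x_i,y_i)$.
\end{itemize}
\end{defi}

\begin{theo}[Structure theorem]\label{th:structure}
Let $k\ge1$ and $n\ge14k$, and let $f$ be a nontrivial monotone graph property. Then some graph has $k$ vertex-disjoint sensitive pairs, or $f$ embeds disjointness of size $k$.
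\end{theo}

If both alternatives fail, we will turn a graph with $2k$ universal vertices into one with $2k$ isolated vertices without losing the property. We first split the neighborhoods of the universal vertices in two, and then merge neighborhoods on the other side.

\subsection{Proof of Theorem~\ref{th:structure}}

\begin{lem}\label{lem:ends}
Let $f$ be nontrivial and monotone, and suppose that no graph has $k$ vertex-disjoint sensitive pairs. Then $f=1$ on every graph with at least $2k$ universal vertices, and $f=0$ on every graph with at least $2k$ isolated vertices.
\end{lem}
\begin{proof}
Take an edge-minimal graph $H$ with $f(H)=1$. All its edges are sensitive, so the endpoints of a maximal matching form a vertex cover of size less than $2k$. A graph with $2k$ universal vertices contains a copy of $H$: map the cover to universal vertices.

Next take an edge-maximal graph $H'$ with $f(H')=0$. All its non-edges are sensitive, so fewer than $2k$ vertices cover them. Thus $H'$ contains a clique on $n-2k$ vertices, and hence a copy of every graph with $2k$ isolated vertices.
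\end{proof}

Split $V=X\sqcup Y$ with $|X|,|Y|\ge7k$. For $M\in\{0,1\}^{X\times Y}$, form the graph in which $X$ is a clique, $Y$ is independent, and $M$ gives the edges between $X$ and $Y$. Let $g(M)$ be the value of $f$ on this graph. The function $g$ is monotone, and is invariant under permutations of the rows and of the columns. We identify a row with a subset of $Y$, a column with a subset of $X$, and a set with its indicator vector.

\begin{lem}[Exchange lemma]\label{lem:exchange}
Suppose that $f$ does not embed disjointness of size $k$. Let $P,Q\subseteq Y$ be incomparable, and let $T\in\{P\cap Q,\,P\cup Q\}$. Suppose that each of $P$, $Q$ and $T$ occurs at least $k$ times as a row of $M$. Obtain $M'$ by replacing one row $P$ and one row $Q$ with $P\cap Q$ and $P\cup Q$. Then $g(M')=g(M)$. The same holds for columns.
\end{lem}
\begin{proof}
Choose $k$ disjoint triples of rows, each equal to $(P,Q,T)$. Define $M_{x,y}$ by changing the $i$-th triple as follows, for each $i$.
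\[
\begin{array}{c|ccc}
(x_i,y_i)&\text{first row}&\text{second row}&\text{third row}\\ \hline
(0,0)&P&Q&T\\
(1,0)&T&Q&P\\
(0,1)&P&T&Q\\
(1,1)&T&T&P+Q-T
\end{array}
\]
The first three states are permutations of one another. Moreover, $\{T,\,P+Q-T\}=\{P\cap Q,\,P\cup Q\}$. So, up to the order of the rows, $M_{x,y}$ equals $M$ when $\langle x,y\rangle=0$ and equals $M'$ when $\langle x,y\rangle=1$.

The three rows of the $i$-th triple can be written as
\[
P-x_i(P-T),\qquad Q-y_i(Q-T),\qquad T+x_i(P-T)+y_i(Q-T).
\]
The supports of $P-T$ and $Q-T$ are $P\setminus Q$ and $Q\setminus P$, in some order. They are disjoint, so no column depends on both $x$ and $y$. Each row depends on at most one pair $(x_i,y_i)$. If $g(M)\ne g(M')$, the corresponding graphs would therefore embed disjointness of size $k$.

For columns, interchange the roles of rows and columns. The edges inside $X$ and inside $Y$ are fixed and play no part.
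\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Suppose that both alternatives fail. A full row gives a universal vertex, and a zero column gives an isolated vertex. By Lemma~\ref{lem:ends},
\begin{equation}\label{eq:ends}
g(M)=1\ \text{ if $M$ has $2k$ full rows},\qquad g(M)=0\ \text{ if $M$ has $2k$ zero columns}.
\end{equation}
Split $Y=Y_1\sqcup Y_2$ with $|Y_1|\ge4k$ and $|Y_2|\ge3k$.

\emph{Splitting rows.} For $0\le j\le2k$, let $M_j$ have $2k-j$ full rows, $k+j$ rows equal to $Y_1$, and $k+j$ rows equal to $Y_2$. Its remaining $|X|-4k-j\ge k$ rows are zero. By~\eqref{eq:ends}, $g(M_0)=1$. Apply Lemma~\ref{lem:exchange} to $M_{j+1}$ with $(P,Q,T)=(Y_1,Y_2,\emptyset)$. The result is $M_j$ up to the order of the rows, so $g(M_{j+1})=g(M_j)$. Hence $g(M_{2k})=1$.

\emph{Merging columns.} Let $X_1$ and $X_2$ be the sets of rows of $M_{2k}$ equal to $Y_1$ and to $Y_2$, respectively. They are disjoint and nonempty. Every column indexed by $Y_1$ equals $X_1$, and every column indexed by $Y_2$ equals $X_2$.

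Enlarge $k$ of the columns indexed by $Y_1$ to $X_1\cup X_2$. By monotonicity the value stays $1$. At least $3k$ columns still equal $X_1$, and at least $3k$ equal $X_2$. We may therefore apply the column version of Lemma~\ref{lem:exchange} $2k$ times in succession, with $(P,Q,T)=(X_1,X_2,X_1\cup X_2)$. Each application preserves the value and creates a zero column. The final matrix has value $1$ and $2k$ zero columns, contradicting~\eqref{eq:ends}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

The following observation holds for \textsc{vertex} and for \textsc{neighborhood} queries.

\begin{obs}\label{obs:touch}
Suppose that an algorithm decides $f$ with error at most $\epsilon$. Let $G$ and $G'$ differ only in pairs with both ends in a set $U$, and let $f(G)\neq f(G')$. Then, on input $G$, the algorithm queries a vertex of $U$ with probability at least $1-2\epsilon$.
\end{obs}
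\begin{proof}
With the same coins, the two runs coincide until a vertex of $U$ is queried. Their acceptance probabilities differ by at least $1-2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let the algorithm make $q$ \textsc{vertex} queries, and apply Theorem~\ref{th:structure} with $k=\lfloor n/14\rfloor$. If some graph has $k$ disjoint sensitive pairs, then on that graph each pair is touched with probability at least $1/3$. A query touches at most one of them, so $q\ge k/3$.

Otherwise $f$ embeds disjointness of size $k$. Alice, holding $x$, and Bob, holding $y$, run the algorithm on $G_{x,y}$ with public coins. If the queried neighborhood depends on one player's input only, that player announces the answer. If it depends on $(x_i,y_i)$, they exchange these two bits. They thus distinguish $\langle x,y\rangle=0$ from $\langle x,y\rangle=1$ with at most $2q$ bits. Lemma~\ref{lem:disj} gives $q=\Omega(k)$.
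\end{proof}

\section{Monotone properties and unrestricted inner products}\label{sec:rows}

Two \textsc{neighborhood} queries reveal all of $x$ and $y$ in Lemma~\ref{lem:exchange}, so this regime needs a different argument. Put
\[
\lambda=\frac{1+\sqrt{33}}4=1.6861\ldots,\qquad\text{so that}\qquad \lambda^2=\frac\lambda2+2,\qquad\log_2\lambda=0.7537\ldots.
\]

\begin{theo}\label{th:rows}
Deciding any nontrivial monotone graph property requires $\Omega(n^{\log_2\lambda})$ \IP{} queries, even with arbitrary real vectors.
\end{theo}

The proof rests on a statement about Boolean functions.

\begin{lem}\label{lem:tree}
Let the variables of a Boolean function $\varphi$ be the leaves of the complete binary tree of depth $h$. Suppose that $\varphi$ is invariant under all automorphisms of the rooted tree, and that $\varphi(\mathbf 0)\ne\varphi(\mathbf 1)$. Then computing $\varphi$ with error $1/3$ requires reading at least $\lambda^h/3$ variables in the worst case.
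\end{lem}

\subsection{Proof of Theorem~\ref{th:rows}}

It suffices to consider \textsc{neighborhood} queries. Let $k=\lfloor n/14\rfloor$. If some graph has $k$ disjoint sensitive pairs, Observation~\ref{obs:touch} gives the bound $k/3$. So assume that Lemma~\ref{lem:ends} applies.

Choose $h$ with $n/4<2^h\le n/2$, and disjoint vertex sets $X,Y$ of size $2^h\ge2k$. For $M\in\{0,1\}^{X\times Y}$, form the graph consisting of a clique on $V\setminus Y$ and the edges given by $M$. Let $g(M)$ be its value. By Lemma~\ref{lem:ends}, $g$ is $0$ on the zero matrix and $1$ on the all-ones matrix.

Index both $X$ and $Y$ by $h$-bit integers. For $0\le\theta\le2^h$, let $M_\theta(u,w)=1$ exactly when $(u\text{ xor }w)<\theta$. The matrix $M_0$ is zero and $M_{2^h}$ is all ones. Fix $\theta<2^h$ with $g(M_\theta)\ne g(M_{\theta+1})$, and rename each column $w$ as $w\text{ xor }\theta$.

After this renaming, $M_\theta$ and $M_{\theta+1}$ agree off the diagonal, and their diagonals are $\mathbf 0$ and $\mathbf 1$. For $u\ne w$, their common entry at $(u,w)$ is $1$ exactly when $(u\text{ xor }w\text{ xor }\theta)<\theta$. This entry equals the bit of $\theta$ in the most significant position where $u$ and $w$ differ. Viewing $u$ and $w$ as leaves, it depends only on the depth of their lowest common ancestor.

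Let $\varphi(z)$ be the value of $g$ with these off-diagonal entries and with diagonal $z$. Applying a tree automorphism to both rows and columns preserves the off-diagonal entries. Hence $\varphi$ satisfies the hypotheses of Lemma~\ref{lem:tree}. Each neighborhood depends on at most one coordinate of $z$, so an algorithm for $f$ computes $\varphi$ with no more queries. The theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

Call an input \emph{balanced} if, at every internal node, the numbers of ones in the two subtrees differ by at most one. The two halves of a balanced input of weight $t$ are balanced, with weights $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. By induction, the balanced inputs of a given weight form one orbit, so $\varphi$ is constant on them. Since $\varphi(\mathbf 0)\neq\varphi(\mathbf 1)$, there is $t<2^h$ for which the values at weights $t$ and $t+1$ differ.

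Write $t=\sum_{j=1}^hd_j2^{j-1}$ with $d_j\in\{0,1\}$. Start from a single bit $b$ at level $0$. To pass from level $j-1$ to level $j$, replace each bit $u$ by the two bits $u$ and $d_j$, in an independent uniformly random order. The string at level $h$ has weight $b+t$. It is balanced, because sibling subtrees are expansions of single bits by the same digits. So an algorithm for $\varphi$ recovers $b$ with probability at least $2/3$.

We remove the levels one at a time. Under \emph{prices} $c=(c_0,c_1)$, an algorithm pays $c_u$ the first time it reads a position holding the bit $u$. Define
\[
F_0(c)=\bigl(2c_0,\ c_1+c_0/2\bigr),\qquad F_1(c)=\bigl(c_0+c_1/2,\ 2c_1\bigr).
\]

\begin{cl}\label{cl:peel}
Let $\mathcal A$ be an algorithm on level-$j$ strings, with positive prices $c$. There is an algorithm $\mathcal A'$ on level-$(j-1)$ strings, with prices $F_{d_j}(c)$, with the following property. On every input, $\mathcal A'$ has the same output distribution as $\mathcal A$ on a random expansion of that input, and no larger expected cost.
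\end{cl}
\begin{proof}
By symmetry let $d_j=0$. The algorithm $\mathcal A'$ draws the orders itself and simulates $\mathcal A$. In each pair, call the position holding the copy of $u$ \emph{live}. Then $\mathcal A'$ reads $u$ only when $\mathcal A$ reads the live position.

We compare the payments for one pair. Fix the input, the coins of $\mathcal A$, and the orders of all other pairs.

If $u=0$, the run does not depend on the order of this pair. Suppose it reads $s\in\{0,1,2\}$ of its positions. Then $\mathcal A$ pays $sc_0$, and $\mathcal A'$ pays $(s/2)\cdot2c_0$ in expectation.

If $u=1$, the run does not depend on the order until the pair is first read. If it is never read, neither algorithm pays. Otherwise the first position read is live with probability $1/2$, and in that case $\mathcal A'$ pays at most $c_0/2$ more than $\mathcal A$. In the other case $\mathcal A$ pays $c_0$ for a position that is free for $\mathcal A'$. Then $\mathcal A'$ pays at least $c_0/2$ less than $\mathcal A$, whether or not the live position is read later. The expected difference is thus at most zero.

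Summing over the pairs proves the claim.
\end{proof}

Suppose that $\varphi$ is computed with $q$ queries. Start with prices $(1,1)$ and apply Claim~\ref{cl:peel} $h$ times. This gives an algorithm that recovers a single bit with probability at least $2/3$, at expected cost at most $q$ on either input, under the prices
\[
c^*=F_{d_1}\circ\dots\circ F_{d_h}(1,1).
\]
It must read the bit with probability at least $1/3$, and this probability does not depend on the bit. Hence $q\ge\max(c_0^*,c_1^*)/3$. The next claim completes the proof.

\begin{cl}
For every choice of the digits, $\max(c_0^*,c_1^*)\ge\lambda^h$.
\end{cl}
\begin{proof}
The map $F_0$ sends the ratio $r=c_0/c_1$ to $4r/(2+r)$. So it preserves the range $1/2\le r\le2$, and by symmetry so does $F_1$. Put $\alpha=2+1/(2\lambda)=2.2965\ldots$ and $\beta=1/\lambda=0.5930\ldots$, and define
\[
\psi(c)=\min\{\lambda c_0+c_1,\ \ c_0+\lambda c_1,\ \ \alpha c_0+\beta c_1,\ \ \beta c_0+\alpha c_1\}.
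\]
Let $c$ have ratio in this range, and let $c'=F_0(c)$. Then
\begin{align*}
\lambda c'_0+c'_1&=\lambda(\alpha c_0+\beta c_1),\\
c'_0+\lambda c'_1&=\lambda(\lambda c_0+c_1),\\
\alpha c'_0+\beta c'_1&=(2\alpha+\beta/2)c_0+\beta c_1\ \ge\ \lambda(\alpha c_0+\beta c_1),\\
\beta c'_0+\alpha c'_1&=(2\beta+\alpha/2)c_0+\alpha c_1\ \ge\ \lambda\cdot\tfrac12\bigl((\lambda c_0+c_1)+(c_0+\lambda c_1)\bigr).
\end{align*}
The third line uses $2\alpha+\beta/2-\lambda\alpha>1$, $1-\beta<1/2$ and $c_0\ge c_1/2$. In the fourth line, both coefficients on the left exceed $2.29$, while $\lambda(\lambda+1)/2<2.27$.

Thus $\psi(F_0(c))\ge\lambda\psi(c)$, and by symmetry the same holds for $F_1$. Finally, $\psi(1,1)=\lambda+1$ and $\psi(c)\le(\lambda+1)\max(c_0,c_1)$.
\end{proof}

\begin{rem}
The constant $\lambda$ in Lemma~\ref{lem:tree} is best possible, because the alternating AND--OR tree attains it~\cite{SW}. A better exponent in Theorem~\ref{th:rows} would have to use more than this symmetry.
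\end{rem}

\section{Properties that need not be monotone}\label{sec:all}

\begin{theo}\label{th:all}
Deciding any nontrivial graph property requires $\Omega(n^{1/3})$ \textsc{vertex} queries, and hence $\Omega(n^{1/3}/\log n)$ \textsc{induced degree} queries.
\end{theo}

\begin{prop}\label{prop:easy}
For large $n$, some nontrivial graph property can be decided with $O(\sqrt n\log n)$ \textsc{induced degree} queries, and also with $O(\sqrt n\log n)$ \textsc{vertex} queries.
\end{prop}

In particular, Theorem~\ref{th:main} is false without monotonicity.

\subsection{Proof of Theorem~\ref{th:all}}

At the cost of a constant factor, assume that the algorithm has error at most $1/10$ and makes exactly $q\ge1$ queries. Assume also that it begins by relabeling the vertices uniformly at random. Put $K=5000q^2$. We suppose that $qK\le n/100$ and derive a contradiction.

Let $\mathcal C$ be the set of all $(G,e)$ such that $e$ is sensitive at $G$. It is nonempty, since $f$ is nontrivial, and it is closed under relabeling. For coins $r$, let $T(G,e,r)$ be the set of vertices queried on at least one of the inputs $G$ and $G\oplus e$. It has between $1$ and $2q$ elements. Define
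\[
\eta(U)=\pr_r\bigl[T(G,e,r)\cap U\ne\emptyset\bigr],
\]
and call $U$ \emph{safe} for $(G,e)$ if $\eta(U)\le1/3$.

\begin{obs}\label{obs:safe}
Let $U$ be safe for $(G,e)\in\mathcal C$, and let $G'$ differ from $G$ only in pairs with both ends in $U$. Then $(G',e)\in\mathcal C$, and $U$ is safe for $(G',e)$. Moreover, $T(G',e,r)=T(G,e,r)$ whenever either set avoids $U$.
\end{obs}
\begin{proof}
A run that avoids $U$ does not see the change. This gives the last assertion, and shows that $\eta(U)$ is unchanged. Since $1/3<4/5$, Observation~\ref{obs:touch} gives $f(G')=f(G)$ and $f(G'\oplus e)=f(G\oplus e)$.
\end{proof}

Choose independently a uniform $(G,e)\in\mathcal C$, a uniform set $W$ of $K-1$ vertices, and two sequences of coins $r,r'$. Write $T=T(G,e,r)$. The \emph{second run} is the run on $G$ with coins $r'$. Let $v_1,\dots,v_q$ be the vertices it queries, and put $S_t=\{v_1,\dots,v_t\}$ and $U_t=W\cup S_t$, with $U_0=W$. For $1\le t\le q$, let $\mathcal E_t$ be the event that
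\[
U_{t-1}\text{ is safe},\qquad S_t\cap W=\emptyset,\qquad T\cap U_{t-1}=\emptyset,\qquad v_t\in T.
\]
We bound $p=\sum_t\pr[\mathcal E_t]$ from both sides.

\begin{cl}\label{cl:meet}
$p\ge0.11$.
\end{cl}
\begin{proof}
Averaging over $r$ first gives $p=\E[Z]$, where
\[
Z=\sum_{t=1}^q\mathbf 1\bigl[U_{t-1}\text{ safe},\ S_t\cap W=\emptyset\bigr]\,\bigl(\eta(U_t)-\eta(U_{t-1})\bigr)\ \ge\ 0 .
\]
By Observation~\ref{obs:touch}, some endpoint $z=z(G,e)$ of $e$ is queried on $G$ with probability at least $2/5$. Let $\mathcal F$ be the event that $z\in S_q$ and $S_q\cap W=\emptyset$. The set $W$ is independent of $S_q$ and of $T$. Hence $\pr[\mathcal F]\ge2/5-qK/n\ge0.39$ and $\E[\eta(W)]\le2qK/n\le0.02$.

On $\mathcal F$ we have $\eta(U_q)\ge2/5$, so $U_q$ is not safe. The sum then telescopes up to the first unsafe set, giving $Z\ge1/3-\eta(W)$. This also holds if $W$ itself is unsafe, since $Z\geq 0$. Therefore $Z\ge\frac13\mathbf 1[\mathcal F]-\eta(W)$ always, and $p\ge0.13-0.02$.
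\end{proof}

\begin{cl}\label{cl:miss}
$p\le450q^2/K$.
\end{cl}
\begin{proof}
Define the \emph{masked run} by modifying the second run as follows. For each $v\notin W$, replace $N(v)\cap W$ by an independent uniformly random subset of $W$, drawn once. The masked run halts when it chooses a vertex of $W$.

\emph{Masking does not change $\pr[\mathcal E_t]$.} Here $T$ and safety are still computed from the unmasked $(G,e)$. Fix $W,r,r'$ and a possible sequence $v_1,\dots,v_t$ outside $W$. Let $D$ be the set of pairs joining $S_{t-1}$ to $W$. Consider those $(G,e)\in\mathcal C$ for which $U_{t-1}$ is safe, $T\cap U_{t-1}=\emptyset$ and $v_t\in T$.

By Observation~\ref{obs:safe}, this family is closed under arbitrary changes on $D$. Conditioned on lying in it, the bits of $G$ on $D$ are therefore uniform, and independent of $e$ and of the rest of $G$. Whether a run begins with $v_1,\dots,v_t$ depends only on the neighborhoods of the vertices in $S_{t-1}$. Masking changes these only by replacing the bits on $D$ with fresh uniform bits. So this sequence contributes equally to $\pr[\mathcal E_t]$ with and without masking. Now sum over the sequences.

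For the masked run the events $\mathcal E_t$ are disjoint, because $v_t$ is its first vertex in $T$. Each implies that $T\cap W=\emptyset$ and that the masked run reaches $T$ before $W$. Choose $a\in T$ uniformly. Since $|T|\le2q$,
\begin{equation}\label{eq:a}
p\le2q\cdot\pr\bigl[\text{the masked run reaches $a$ before $W$}\ \big|\ a\notin W\bigr].
\end{equation}

\emph{The masked run rarely finds $a$.} The law of $(G,a,W)$, conditioned on $a\notin W$, is invariant under relabeling. This follows from the uniform choices in $\mathcal C$ and of $W$, and from the algorithm's initial relabeling. Put $\Pi=W\cup\{a\}$. Condition on $r'$, on $\Pi$, on the graph induced on $V\setminus\Pi$, and on $\sigma=N(a)\setminus\Pi$. Permutations of $\Pi$ preserve these data, so $a$ is conditionally uniform among the $K$ vertices of $\Pi$.

Until it reaches $\Pi$, the masked run is a deterministic blackboard protocol of at most $q$ bits among the vertices of $V\setminus\Pi$. The only unfixed part of the input of player $v$ is its masked adjacency vector to $\Pi$. This vector has the fixed bit $\mathbf 1[v\in\sigma]$ in position $a$, and independent uniform bits elsewhere. Regard the first vertex of $\Pi$ reached as the output. By Lemma~\ref{lem:hide}, it equals $a$ with probability at most $225q/K$. Substituting in~\eqref{eq:a} proves the claim.
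\end{proof}

Since $450q^2/K=0.09$, the two claims contradict each other. Hence $5000q^3>n/100$. \qed

\subsection{Proof of Proposition~\ref{prop:easy}}

We use a variant of the scorpion property~\cite{BEL}. Let $t=\lceil\sqrt n\rceil$. The property holds if there are vertices $s$ and $w$ such that $N(s)=\{w\}$, the set $B=V\setminus(N(w)\cup\{w\})$ has size $t$, and every vertex of $B$ has degree $n-3$. For large $n$ it is nontrivial.

In such a graph, the two non-neighbors of each vertex of $B$ are $s$ and $w$. Every vertex outside $B\cup\{s,w\}$ is adjacent to all of $B$. It follows that $s$ is the only vertex of degree $1$.

Sample $2t$ vertices independently and uniformly. For each one of degree $n-3$, find its two non-neighbors by binary search and test whether one has degree $1$. If no vertex of degree $1$ is found, reject. Otherwise take one such vertex $s$ and find its neighbor $w$. Accept exactly when $w$ has $t$ non-neighbors and each of them, found by binary search, has degree $n-3$.

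With either oracle this takes $O(t\log n)$ queries. The algorithm accepts only graphs with the property. It accepts such a graph whenever the sample meets $B$, which has probability at least $1-e^{-2}$. \qed

\begin{rem}\label{rem:scorpion}
Theorem~\ref{th:all} fails for unrestricted \IP{} queries, by a randomized form of the usual elimination procedure for scorpions. A scorpion has a \emph{sting} of degree $1$, adjacent to a \emph{tail} of degree $2$, which is adjacent to a \emph{body} of degree $n-2$. With $O(1)$ \textsc{neighborhood} queries we can check whether a given vertex plays one of these roles, and accept if it does. Any other vertex $v$ of a scorpion is adjacent to the body and not to the sting.

Keep candidate sets $B$ for the body and $S$ for the sting, both initially $V$. After checking $v$, replace them by $B\cap N(v)$ and $S\setminus N(v)$. In each round, check a uniform vertex of $B$ and an independent uniform vertex of $S$. If these two are adjacent with probability $\delta$, the expectation of $|B||S|$ is multiplied by at most $\delta(1-\delta)\le1/4$. Reject once a set is empty. Thus $O(\log n)$ queries suffice with high probability. Together with Theorem~\ref{th:all}, this separates the two regimes of the \IP{} oracle exponentially.
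\end{rem}

\section{Conclusion and discussions}\label{sec:conc}

\subsection{Matrix problems}

\begin{coro}
Let $\rho\ge1$ be an integer, and let $f:\{0,\dots,\rho\}^{n\times n}\to\{0,1\}$ be nonconstant, entrywise monotone, and invariant under applying one permutation to both rows and columns. Deciding $f$ requires $\Omega(n/\log n)$ row or column \IP{} queries with $0/1$ vectors, and $\Omega(n^{0.753})$ with arbitrary vectors. The constants do not depend on $\rho$.
\end{coro}
\begin{proof}
Let $J$ be the all-ones matrix, and choose $t$ with $f(tJ)=0$ and $f((t+1)J)=1$.

If $f(tJ+I)=0$, then $G\mapsto f(tJ+I+A_G)$ is a nontrivial monotone graph property, where $A_G$ is the adjacency matrix. One \IP{} query to $A_G$ simulates one to $tJ+I+A_G$. Theorems~\ref{th:main} and~\ref{th:rows} apply.

Otherwise $z\mapsto f(tJ+\mathrm{diag}(z))$ is a nonconstant monotone symmetric function on $\{0,1\}^n$. At one of the two weights next to its threshold, at least $n/2$ coordinates are sensitive. An \IP{} query depends on one coordinate of $z$. As in Observation~\ref{obs:touch}, at least $n/6$ queries are needed.
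\end{proof}

This covers irreducibility, positivity of the permanent, and every nontrivial threshold on the spectral radius or on $\mathbf 1^TA\mathbf 1$. For $0/1$ vectors it also recovers, up to a logarithm, the lower bounds of~\cite{BGMP} for \textsc{Diagonal Matrix}, \textsc{Trace} and \textsc{All Ones Column}.

\subsection{Open problems}

Our results do not improve the known bounds for adjacency queries. They also leave three gaps in Table~\ref{tab:main}.
\begin{itemize}
\item Does every nontrivial monotone graph property need $\Omega(n)$ \textsc{neighborhood} queries? A negative answer would refute the randomized Aanderaa--Karp--Rosenberg conjecture.
\item Can the logarithm in Theorem~\ref{th:main} be removed for \textsc{induced degree} queries?
\item Does every nontrivial graph property need $\widetilde\Omega(\sqrt n)$ \textsc{vertex} queries, matching Proposition~\ref{prop:easy}?
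\end{itemize}

\appendix
\section{Communication complexity}

The first lemma is classical. We prove the second in the form used above.

\begin{lem}[Unique disjointness \cite{KS,Raz}]\label{lem:disj}
Alice holds $x\in\{0,1\}^k$ and Bob holds $y\in\{0,1\}^k$, with the promise that $\langle x,y\rangle\in\{0,1\}$. Every public-coin protocol that computes $\langle x,y\rangle$ with error at most $1/3$ uses $\Omega(k)$ bits.
\end{lem}

\begin{lem}[Hide and seek]\label{lem:hide}
Each of finitely many players $v$ holds a vector $\xi_v\in\{0,1\}^K$. Fix bits $\sigma_v$. Let $\pr_0$ make all input bits independent and uniform. For $j\in[K]$, let $\pr_j$ be $\pr_0$ conditioned on $\xi_{v,j}=\sigma_v$ for all $v$. Suppose that a deterministic blackboard protocol writes at most $q$ bits, where $q\ge1$, and that its transcript determines an output $\hat\jmath\in[K]\cup\{\bot\}$. Then
\[
\frac1K\sum_{j=1}^K\pr_j[\hat\jmath=j]\le\frac{225q}K .
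\]
\end{lem}
\begin{proof}
Pad the protocol to length $q$. Let $\tau_t$ be its first $t$ bits, and put
\[
m_{v,j}(t)=2\,\pr_0[\xi_{v,j}=\sigma_v\mid\tau_t]\in[0,2],\qquad I_j=\sum_v\E_0\bigl(m_{v,j}(q)-1\bigr)^2 .
\]
Under $\pr_0$, each $m_{v,j}$ is a martingale starting at $1$. By Pinsker's inequality, $\E_0(m_{v,j}(q)-1)^2$ is at most twice the mutual information, in nats, between $\xi_{v,j}$ and $\tau_q$. The input bits are independent, so these informations sum to at most the entropy of $\tau_q$. Hence $\sum_jI_j\le2q\ln2$.

Fix $j$. The inputs consistent with a transcript form a product set over the players. So the likelihood ratio of $\tau_t$ under $\pr_j$ and $\pr_0$ is
\[
L(t)=\prod_vm_{v,j}(t),
\]
and a step changes only the factor of the player who speaks. The process $L$ is a $\pr_0$-martingale starting at $1$.

Stop at the first time $t\le q$ at which $L(t)>2$ or some $m_{v,j}(t)<1/2$. Let $\mathcal B$ be the event that this happens, and let $L^*$ be the stopped value, which is $L(q)$ outside $\mathcal B$. In every step up to and including the stopping step, with speaker $v$,
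\[
|L(t)-L(t-1)|\le4\,|m_{v,j}(t)-m_{v,j}(t-1)|\qquad\text{and}\qquad L(t)\le8 .
\]
Orthogonality of martingale increments gives $\E_0(L^*-1)^2\le16I_j$, and so $\pr_0[L^*>2]\le16I_j$. By Kolmogorov's maximal inequality and a union bound over the players, some $m_{v,j}$ falls below $1/2$ with $\pr_0$-probability at most $4I_j$. Therefore
\[
\pr_j[\mathcal B]=\E_0\bigl[L^*\,\mathbf 1[\mathcal B]\bigr]\le8\cdot20I_j .
\]
Outside $\mathcal B$ we have $L(q)\le2$. It follows that $\pr_j[\hat\jmath=j]\le2\,\pr_0[\hat\jmath=j]+160I_j$. Summing over $j$ gives at most $2+320q\ln2\le225q$.
\end{proof}

\end{document}
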